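\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}

\title{Envy-Free and nearly efficient allocation over time\\ without lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I show that patience can replace randomization in fair division over an infinite horizon. There are $n$ agents, each date has a compact, permutation-invariant set of allocations, and expected utilities are additive over dates. Suppose that, for every agent, each date matters little relative to the future; a ratio of order $\eta/n^5$ is enough. Then every envy-free lottery can be replaced by a deterministic schedule that is \emph{exactly} envy-free and costs each agent at most a fraction $\eta$ of her utility range. In particular, some envy-free schedule is weakly Pareto efficient up to $\eta$. No level of patience guarantees this with $\eta=0$.

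For one time slot per date and exponential discounting, I determine the order of patience that envy-freeness requires. Discount factors of at least $1-1/(84n)$ suffice, whether or not they are equal, while no bound below $1-1/n$ does.

I also treat finite-state constraints that link the dates and can be reset in bounded time. Finally, in repeated house allocation with strict preferences, distinct discount rates and sufficiently short periods, I obtain an envy-free schedule that is fully Pareto efficient.
\end{abstract}

\section{Introduction}

Since Foley \cite{Foley} and Varian \cite{Varian}, the basic existence question of fair division has been whether an allocation can be efficient and free of envy at once. With indivisible goods, the standard answer is a lottery. Hylland and Zeckhauser \cite{HZ} obtained one for the assignment problem. Cole and Tao \cite{CT} did so for every finite feasible set that is closed under swapping bundles, and Vakarova \cite{V}, with weak efficiency, for every compact one.

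A leading application in \cite{V} is the allocation of indivisible services, such as airport slots, over an infinite horizon. There the lottery is drawn once, over entire futures. It may be envy-free and still shut an airline out of an airport forever. Yet this is also the setting in which a lottery looks least necessary, because agents can take turns. This paper asks whether the lottery can be removed while keeping its fairness exactly and its welfare almost exactly.

The classical tools for removing randomization do not settle the question. The theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW} needs atomless measures, and here every date is an atom. The lemma of Sorin \cite{Sorin} and Fudenberg and Maskin \cite{FM} needs a stationary problem and a common discount factor. Approximating the lottery is not enough either. Two agents with the same preferences must receive streams of exactly the same value, and every adjustment made for them disturbs agents who weigh the dates differently.

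I prove three results, all for utilities that are additive over dates.

The first is a purification theorem (Theorem \ref{thm:main}). Feasible sets and utilities may change from date to date, and within a date there may be any complementarities and any permutation-invariant constraints. If the agents' patience, in the sense of Definition \ref{def:patient}, is at least $4000n^5/\eta$, then every envy-free lottery can be replaced by an exactly envy-free schedule. No agent loses more than a fraction $\eta$ of her utility range. Thus deterministic envy-free schedules come close to the whole welfare frontier of envy-free lotteries. The dependence on $\eta$ is optimal. I do not claim that the exponent $5$ is.

The second result finds the optimal order in $n$ for the canonical problem of one slot per date (Theorem \ref{thm:linear}). With exponential discounting, all slots can be assigned without envy whenever each discount factor is at least $1-1/(84n)$. Patience linear in $n$ is therefore both necessary and sufficient. The sufficient bound of Brandl and Mackenzie \cite{BM}, which covers a wider class of time preferences, is more than doubly exponential.

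The third result concerns exact efficiency. It can fail at every level of patience, already with two agents. It holds in repeated house allocation with strict preferences and pairwise distinct discount rates, once the periods are short enough (Theorem \ref{thm:exact}).

The proof of the purification theorem runs as follows. I set aside a small, representative sample of dates and round the lottery on all the others. The reserved dates then serve as money. Each agent has her own clock, which ticks whenever her remaining stake halves. At each tick she is compensated for past rounding errors. The compensation must itself be rounded, and this creates new errors for everyone. The main difficulty is that one agent's clock may tick arbitrarily often between two ticks of another's. The reserved dates are chosen so that the errors nevertheless sum to a small amount. The linear bound uses a different idea: agents are compensated by the \emph{order} of their turns rather than by their number.

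Section 2 discusses earlier work and Section 3 sets up the model. Section 4 proves the purification theorem. Section 5 treats time slots, house allocation and constraints that link the dates. Section 6 lists open questions, and the Appendix proves two auxiliary lemmas.

\section{Literature review}

Existence proofs for fair and efficient lotteries usually construct an equilibrium, as in \cite{HZ}, or search for suitable Pareto weights. The second method rests on Varian's observation that efficient allocations have no envy cycles. It is used by Cole and Tao \cite{CT}, by Echenique, Miralles and Zhang \cite{EMZ}, and by Vakarova \cite{V}, and I use it in Section 5.2. In these papers envy-freeness holds before the lottery is drawn.

For an atomless cake no lottery is needed. Weller \cite{Weller} finds an efficient envy-free partition, and \cite{DWW} reproduces every agent's value for every share of a lottery. Sorin \cite{Sorin} and Fudenberg and Maskin \cite{FM} obtain such an exact reproduction in repeated games with a common discount factor. In the present model exact reproduction is impossible (Section 4.4), so I preserve only the no-envy inequalities. Igarashi, Lackner, Nardi and Novaro \cite{ILNN} repeat a problem with additive item values finitely often, without discounting. They obtain envy-freeness and efficiency when the number of rounds can be chosen freely.

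The closest work concerns a single slot per date. Mackenzie and Komornik \cite{MK} construct envy-free schedules for two patient agents with different time preferences, and approximately envy-free schedules for more agents. Brandl and Mackenzie \cite{BM} call a utility $k$-Kakeya if the future is always worth at least $k$ times the present slot. They note that $k\ge n-1$ is necessary and prove that $k=2n-3$ suffices for proportionality. By simulating a cake-cutting protocol, they obtain envy-freeness when agents weakly prefer earlier slots and
\[
k\ \ge\ 2\cdot 3^{\,2\cdot 32^n n^7 (n!)^2-1}-1 .
\]
My notion of patience extends theirs to general feasible sets. Their envy-freeness theorem carries no efficiency guarantee.

Two tools are borrowed. Lemma \ref{lem:round} is the rounding argument of Beck and Fiala \cite{BF}. Lemma \ref{lem:comp} uses the longest-path construction of envy-free subsidies due to Aragones \cite{Aragones} and Halpern and Shah \cite{HS}, with an estimate in the spirit of Brustle et al.\ \cite{Brustle}. The reduction to adjacent agents in Section 5.1 is the usual single-crossing argument from the theory of screening.

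\section{Set Up}

There are $n\ge2$ agents and dates $t=0,1,2,\dots$

\subsubsection*{The space of feasible schedules}

At date $t$, bundles lie in a compact metric space $Y_t$, and the feasible allocations form a non-empty compact set $X_t\subset Y_t^n$. This set is \textbf{permutation-invariant}: permuting the bundles of a feasible allocation gives a feasible allocation. I take $Y_t$ to be the common projection of $X_t$ on its coordinates.

A \textbf{schedule} is an element $x=(x^t)_{t\ge0}$ of $X=\prod_t X_t$. Its $j$th \textbf{stream} is $x_j=(x_j^t)_{t\ge0}$. A \textbf{lottery} is a Borel probability measure $p$ on $X$, and $p^j$ denotes the distribution of the $j$th stream.

\subsubsection*{Preferences}

Agent $i$ values a stream $y$ at $u_i(y)=\sum_t u_{i,t}(y^t)$. Each $u_{i,t}:Y_t\to\R$ is continuous and normalized to have minimum zero. Lotteries are ranked by expected utility, denoted by $U_i$. Put
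\[
w_i(t)=\max_{y\in Y_t}u_{i,t}(y),\qquad
\sigma_i(t)=\max_{x\in X_t}\big(u_{i,t}(x_1)-u_{i,t}(x_2)\big).
\]
I assume that the \textbf{utility range} $W_i=\sum_t w_i(t)$ is finite. The \textbf{stake} $\sigma_i(t)$ is the largest envy that date $t$ alone can cause. For a set $A$ of dates, write $\sigma_i(A)=\sum_{t\in A}\sigma_i(t)$.

\begin{defn}\label{def:patient}
Agent $i$ is \textbf{$k$-patient} if, for every $t$,
\[
\sigma_i(t)\le\frac1k\sum_{s>t}\sigma_i(s)\qquad\text{and}\qquad w_i(t)\le\frac{W_i}{k}.
\]
\end{defn}

\subsection{Examples}

\textit{Example 1.} In a repeated problem, $X_t=X_0$ and $u_{i,t}=\delta_i^t u_{i,0}$ with $0<\delta_i<1$. Agent $i$ is $k$-patient for $k=\delta_i/(1-\delta_i)$, whatever $X_0$ and $u_{i,0}$ are. The stage problem may concern houses, bundles of courses, chores, or a continuum of differentiated goods.

\textit{Example 2.} In the time slot problem, each date must be given to exactly one agent, and agent $i$ values date $t$ at $v_i(t)\ge0$. Here $\sigma_i=w_i=v_i$, and $k$-patience is the $k$-Kakeya condition of \cite{BM}. This is also the problem of dividing a cake made of countably many atoms.

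\subsection{Definitions}

\begin{defn}
A lottery $p$ is \textbf{envy-free} if $U_i(p^i)\ge U_i(p^j)$ for all $i,j$. A schedule $x$ is envy-free if $u_i(x_i)\ge u_i(x_j)$ for all $i,j$.
\end{defn}

\begin{defn}
A lottery $p$ is \textbf{weakly $\eta$-efficient} if no lottery $q$ satisfies $U_i(q^i)>U_i(p^i)+\eta W_i$ for all $i$. The case $\eta=0$ is \textbf{weak Pareto efficiency}. It is \textbf{Pareto efficient} if no lottery makes some agent better off and no agent worse off.
\end{defn}

A schedule is a degenerate lottery, so its efficiency is always tested against all lotteries. I use the following result, stated for the present model.

\begin{thm}[Vakarova \cite{V}]\label{thm:V}
An envy-free, weakly Pareto efficient lottery exists.\footnote{With expected utility this also follows from \cite{CT}. Apply that theorem to an increasing sequence of finite permutation-invariant subsets of $X$ with dense union, and take a weak-* limit point.}
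\end{thm}

\section{Existence result}

I will build $n$ streams first, and decide only at the end who receives which. For $x\in X_t$, define the centred value
\[
\bar u_{l,t}(x,j)=u_{l,t}(x_j)-\frac1n\sum_{h=1}^n u_{l,t}(x_h),\qquad\text{so that}\quad |\bar u_{l,t}(x,j)|\le\sigma_l(t).
\]
Sums of these values are kept in $n\times n$ matrices, with rows for agents and columns for streams.

\begin{defn}
A matrix $M$ is \textbf{settled} if there is a permutation $\pi$ such that $M_{l\pi(l)}=\max_j M_{lj}$ for every $l$.
\end{defn}

The settled matrices form a closed set. Adding a constant to a row keeps a matrix settled.

\subsection{Rounding and compensation}

\begin{lem}[Rounding]\label{lem:round}
Let $T$ and $C$ be finite or countable sets, and let $b>0$. For $t\in T$, let $Z_t$ be a random vector in $\R^C$ with finitely many values, each of $\ell_1$-norm at most $b$. Suppose that $\sum_t\max|Z_t(c)|<\infty$ for every $c\in C$. Then one can select a value $z_t$ of each $Z_t$ so that
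\[
\Big|\sum_{t\in T}\big(z_t(c)-\mathbb E Z_t(c)\big)\Big|\le 2b\qquad\text{for all }c\in C.
\]
\end{lem}

\begin{lem}[Compensation]\label{lem:comp}
Let $M$ be obtained from a settled matrix by changing each entry of row $i$ by at most $e$. Let $\mu\in\R^n$ satisfy $\mu_i>0$. Then there is $\tau\in\R^n$ with $\max_j|\tau_j|\le 2e/\mu_i$ such that the matrix $(M_{lj}+\mu_l\tau_j)$ is settled.
\end{lem}

Both lemmas are proved in the Appendix. In the second, $\mu_l$ is agent $l$'s value for a commodity that serves as money. Only agent $i$ has to like it.

\subsection{Epochs and reserved dates}

Until the end of the proof of Theorem \ref{thm:main}, fix $\eta\in(0,1]$ and an envy-free lottery $p$, and let every agent be $k$-patient with $k\ge4000n^5/\eta$. Put
\begin{equation}\label{eq:const}
\alpha=\frac{\eta}{2n},\qquad \beta=\frac{54n^3}{k},\qquad\text{so that}\quad \beta\le\frac{\alpha}{32n}.
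\end{equation}

Let $S_i(t)=\sum_{s\ge t}\sigma_i(s)$. If $S_i(0)=0$, agent $i$ never envies. She has no epochs and no admissible dates, and her row is zero in all the value matrices below. For every other agent, rescale utility so that $S_i(0)=1$.

For $r\ge0$, let $a_r$ be the first date with $S_i(a_r)\le2^{-r}$. The $r$th \textbf{epoch} of agent $i$ is the finite interval of dates $I=[a_r,a_{r+1})$, and its \textbf{scale} is $m(I)=2^{-r}$. Epochs of different agents count as different even if they contain the same dates.

Patience gives $\sigma_i(t)\le S_i(t)/k$, and hence $S_i(a_r)\ge(1-1/k)2^{-r}$. Therefore
\begin{equation}\label{eq:epoch}
\Big(\frac12-\frac1k\Big)m(I)\le\sigma_i(I)\le m(I),\qquad \sigma_i(t)\le\frac{m(I)}k\quad\text{for }t\in I.
\end{equation}

\begin{defn}
A date $t$ in an epoch $I$ of agent $i$ is \textbf{admissible} for $i$ if, with the convention $0/0=0$,
\begin{equation}\label{eq:adm}
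\sum_{l=1}^n\frac{\sigma_l(t)}{\sigma_l(I)}\le\frac{8n}{k}.
\end{equation}
\end{defn}

In words, no agent's stake in $I$ is concentrated on $t$. The left side of \eqref{eq:adm} sums to at most $n$ over $t\in I$, so at most $k/8$ dates of $I$ are inadmissible. By \eqref{eq:epoch}, agent $i$'s stake in the admissible dates of $I$ is at least
\begin{equation}\label{eq:mass}
\Big(\frac12-\frac1k-\frac18\Big)m(I)\ge\frac{m(I)}3 .
\end{equation}

\begin{lem}[Reservation]\label{lem:reserve}
There are pairwise disjoint sets $R_I$ of reserved dates, one for each epoch $I$, and allocations $x^t\in X_t$ at all unreserved dates, with the following properties.
\begin{enumerate}
\item[(a)] If $I$ is an epoch of agent $i$, then $R_I\subset I$, all dates of $R_I$ are admissible for $i$, and $\sigma_i(R_I)\ge\alpha m(I)/4$.
\item[(b)] The matrix $V^0_{lj}=\sum_{t\text{ unreserved}}\bar u_{l,t}(x^t,j)$ differs from a settled matrix $M^0$ by at most $\beta$ in each entry.
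\item[(c)] For every $l$, $\sum_{t\text{ unreserved}}u_{l,t}(x^t_l)\ge U_l(p^l)-\eta W_l$.
\end{enumerate}
\end{lem}

\begin{proof}
By Carath\'eodory's theorem, there is a finitely supported distribution $p_t$ on $X_t$ under which the $n^2$ numbers $u_{l,t}(x^t_j)$ have the same expectations as under $p$.

Consider the following experiment at date $t$. With probability $1-n\alpha$, draw an allocation from $p_t$. Otherwise select an agent, each with probability $\alpha$. If $t$ is admissible for her, reserve it for her epoch that contains $t$. If not, use a uniformly random permutation of a fixed element of $X_t$.

Encode the outcome as a vector with one coordinate for each pair $(l,j)$, each agent $l$ with $W_l>0$, and each epoch. An allocation $x$ has entry $\bar u_{l,t}(x,j)$ at $(l,j)$, entry $u_{l,t}(x_l)/W_l$ at $l$, and zeros elsewhere. A reservation for an epoch $I$ of agent $i$ has entry $\sigma_i(t)/m(I)$ at $I$ and zeros elsewhere.

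Every entry is at most $1/k$ in absolute value, so the $\ell_1$-norm is at most $(n^2+n)/k\le\beta/2$. Every coordinate is summable over dates. By Lemma \ref{lem:round}, outcomes can be selected so that each coordinate sum is within $\beta$ of its expectation.

By \eqref{eq:mass}, the expectation at $I$ is at least $\alpha/3$. Since $\alpha/3-\beta\ge\alpha/4$, (a) follows.

A uniformly random permutation has expected centred value zero. The expectation at $(l,j)$ is therefore
\[
M^0_{lj}=(1-n\alpha)\Big(U_l(p^j)-\frac1n\sum_hU_l(p^h)\Big).
\]
This matrix is settled because $p$ is envy-free, which gives (b).

The expectation at $l$ is at least $(1-\eta/2)U_l(p^l)/W_l$. Since $U_l(p^l)\le W_l$ and $\beta\le\eta/2$, (c) follows. If $W_l=0$, (c) is trivial.
\end{proof}

\subsection{Existence theorem}

\begin{thm}\label{thm:main}
In the model of Section 3, let $\eta\in(0,1]$ and suppose that every agent is $k$-patient with $k\ge4000n^5/\eta$. Then for every envy-free lottery $p$ there is an envy-free schedule $x$ such that
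\[
u_i(x_i)\ge U_i(p^i)-\eta W_i\qquad\text{for all }i .
\]
\end{thm}

\begin{proof}
Start from Lemma \ref{lem:reserve}. List the epochs of all agents in non-decreasing order of their first dates. At most $n$ epochs begin at any date, so each has a finite position in the list. I treat them in this order. Treating $I$ means choosing the allocations at the dates of $R_I$.

Along the way, $V$ denotes the matrix of centred values summed over the dates decided so far. I also keep a matrix $M$ and a collection of \emph{accounts}, which are vectors in $\R^n$. Initially $V=V^0$ and $M=M^0$. Agent $l$ has an opening account, equal to row $l$ of $V^0-M^0$. She also has one account for each of her epochs, initially zero. The following statements are maintained.
\begin{enumerate}
\item[(i)] $M$ is settled.
\item[(ii)] Row $l$ of $V-M$ is the sum of those accounts of agent $l$ that have not been closed.
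\item[(iii)] Every entry of the account of an epoch $J$ is at most $\beta m(J)$ in absolute value.
\end{enumerate}
Let $I$ be the next epoch in the list, and let it belong to agent $i$.

\medskip\noindent\emph{Step 1: closing an account.}
Close the account of agent $i$'s preceding epoch, or her opening account if $I$ is her first epoch, and add it to row $i$ of $M$. By (iii) and Lemma \ref{lem:reserve}(b), each entry of that row changes by at most $2\beta m(I)$.

\medskip\noindent\emph{Step 2: compensation.}
For each $t\in R_I$, choose $y^t\in X_t$ with $u_{i,t}(y^t_1)-u_{i,t}(y^t_2)=\sigma_i(t)$. Put
\[
\mu_l=\sum_{t\in R_I}\big(u_{l,t}(y_1^t)-u_{l,t}(y_2^t)\big).
\]
Then $\mu_i=\sigma_i(R_I)\ge\alpha m(I)/4$. By Lemma \ref{lem:comp} and \eqref{eq:const}, there is $\tau$ such that $(M_{lj}+\mu_l\tau_j)$ is settled and
\[
\max_j|\tau_j|\le\frac{16\beta}{\alpha}\le\frac1{2n}.
\]
Let $\bar\tau$ be the average of the $\tau_j$, and add $\mu_l(\tau_j-\bar\tau)$ to each $M_{lj}$. This restores (i).

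Define an $n\times n$ matrix $Q$ by
\[
Q_{j1}=\frac1n+(\tau_j-\bar\tau),\qquad Q_{j2}=\frac1n-(\tau_j-\bar\tau),\qquad Q_{jh}=\frac1n\quad(h\ge3).
\]
It is doubly stochastic. By the Birkhoff--von Neumann theorem, there is a random permutation of $y^t$ that gives stream $j$ the $h$th bundle with probability $Q_{jh}$. All its realizations lie in $X_t$. If it is used at every $t\in R_I$, the expected contribution of these dates to $V_{lj}$ is $\mu_l(\tau_j-\bar\tau)$. This is exactly the amount just added to $M_{lj}$.

\medskip\noindent\emph{Step 3: rounding.}
For each agent $l$ and each epoch $J$ of $l$ that meets $I$, let
\[
\theta(I,J)=\min\{\sigma_l(I),\,m(J)\}.
\]
If $\sigma_l(I)=0$, the dates of $R_I$ contribute nothing to row $l$. Otherwise introduce coordinates $(J,j)$ for $j=1,\dots,n$. Encode an allocation $x$ at date $t\in R_I$ by the entry $\bar u_{l,t}(x,j)/\theta(I,J)$ if $t\in J$, and by zero if $t\notin J$.

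A date lies in only one epoch of each agent. By \eqref{eq:epoch} and \eqref{eq:adm}, the $\ell_1$-norm of this vector is therefore at most
\[
n\sum_{l=1}^n\Big(\frac{\sigma_l(t)}{\sigma_l(I)}+\frac1k\Big)\le\frac{9n^2}{k}.
\]
Apply Lemma \ref{lem:round} to the random permutations of Step 2. It selects allocations $x^t$, $t\in R_I$, such that for every such $l$, $J$ and $j$,
\begin{equation}\label{eq:err}
\sum_{t\in R_I\cap J}\bar u_{l,t}(x^t,j)\quad\text{differs from its expectation by at most}\quad\frac{18n^2}{k}\,\theta(I,J).
\end{equation}
Add this difference to entry $j$ of the account of $J$.

That account is still open. Indeed, $I$ meets $J$, so $I$ begins strictly before the epoch of agent $l$ that follows $J$. Hence (ii) is preserved.

To verify (iii), fix an epoch $J$ of agent $l$, and consider those epochs $I'$ of any one agent that meet $J$. They are disjoint intervals, so at most two are not contained in $J$. Each of these two has $\theta(I',J)\le m(J)$. The rest satisfy $\sum\theta(I',J)\le\sigma_l(J)\le m(J)$. Summing \eqref{eq:err} over the epochs of all $n$ agents, the absolute values of all amounts ever added to an entry of the account of $J$ total at most
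\[
\frac{18n^2}{k}\cdot n\cdot3m(J)=\beta m(J).
\]

\medskip\noindent\emph{Passing to the limit.}
The process decides every date and so defines a schedule $x$. The matrices $V$ converge to $V^\infty_{lj}=\sum_t\bar u_{l,t}(x^t,j)$, since this series converges absolutely.

Once the $r$th epoch of agent $l$ has been treated, her only open accounts are those of her epochs $r,r+1,\dots$ By (ii) and (iii), the entries in row $l$ of $V-M$ are from then on at most $\beta2^{1-r}$ in absolute value. So the settled matrices $M$ also converge to $V^\infty$, and $V^\infty$ is settled, with some permutation $\pi$.

Give stream $x_{\pi(l)}$ to agent $l$. The resulting schedule is feasible by permutation invariance, and it is envy-free. In particular,
\[
u_l(x_{\pi(l)})\ge u_l(x_l)\ge U_l(p^l)-\eta W_l,
\]
where the last inequality follows from Lemma \ref{lem:reserve}(c) and $u_{l,t}\ge0$.
\end{proof}

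\begin{cor}\label{cor:eff}
Under the assumptions of Theorem \ref{thm:main}, an envy-free, weakly $\eta$-efficient schedule exists.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:main} to the lottery $p$ of Theorem \ref{thm:V}. A lottery that gave every agent more than $u_i(x_i)+\eta W_i$ would make every agent strictly better off than $p$.
\end{proof}

\subsection{The loss cannot be removed}

Both examples below are time slot problems with two agents.

\textit{(Counter) Example 3.} The dependence on $\eta$ in Theorem \ref{thm:main} is optimal. Let $\kappa=k/(k+1)$. Agent 1 values the dates $0,1,3,5,\dots$ at $1,\kappa,\kappa^2,\dots$, and agent 2 values the dates $0,2,4,6,\dots$ in the same way. All other values are zero. Both agents are $k$-patient, with $W_i=k+1$.

Toss a fair coin for date $0$, and give every other date to the agent who values it. This lottery is envy-free and gives each agent $k+1/2$. In any schedule, the agent who misses date $0$ gets at most $k$. So the conclusion of the theorem requires $\eta\ge1/(2k+2)$.

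\textit{(Counter) Example 4.} No level of patience gives Corollary \ref{cor:eff} with $\eta=0$. For a large integer $T$, let $v_i(t)=\delta_i^t$ with
\[
2^{-1/T}<\delta_1<\delta_2<2^{-1/(T+1)}.
\]
Suppose that agent 2 holds a date $s$ and agent 1 holds a later date $t$. Let agent 1 buy a small probability of $s$, paying $\rho$ units of probability of $t$ per unit, where $\delta_2^{s-t}<\rho<\delta_1^{s-t}$. Both agents gain.

A weakly Pareto efficient schedule therefore gives agent 1 an initial segment $[0,T')$, with $T'\le\infty$. She is free of envy only if $\delta_1^{T'}\le1/2$, which forces $T'\ge T+1$. Agent 2 is free of envy only if $\delta_2^{T'}\ge1/2$, which forces $T'\le T$.

\section{Applications}

\subsection{Allocating time slots: linear patience is enough}

In the time slot problem, suppose that all agents have the same discount factor $\delta<1-1/n$. Date $0$ is then worth more than $1/n$ of the whole, so no schedule is envy-free \cite{BM}. I now show that this obstruction has the right order.

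The proof covers more than exponential discounting. For strictly decreasing, summable values $v_i$, define the \textbf{cost of delay} and its discount factor by
\[
d_i(t)=v_i(t)-v_i(t+1),\qquad \delta_i(t)=\frac{d_i(t+1)}{d_i(t)}.
\]
If $v_i(t)=\delta_i^t$, then $\delta_i(t)=\delta_i$.

\begin{thm}\label{thm:linear}
In the time slot problem, suppose that $v_1,\dots,v_{n-1}$ are strictly decreasing and that
\[
1-\frac1{84n}\le\delta_1(t)\le\dots\le\delta_{n-1}(t)\le1\qquad\text{for all }t.
\]
Then the dates can be partitioned into sets $A_1,\dots,A_n$ so that each agent $i<n$ ranks both $A_i$ and $A_{i+1}$ first. Consequently an envy-free schedule exists, whatever the values of agent $n$.

In particular, an envy-free schedule exists whenever all agents discount exponentially with factors of at least $1-1/(84n)$.
\end{thm}

Given a partition and $h<n$, define the \textbf{lead} of $A_h$ over $A_{h+1}$ and the \textbf{balance} between them by
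\[
c_h(t)=|A_h\cap[0,t]|-|A_{h+1}\cap[0,t]|,\qquad b_h(t)=\frac1{d_h(t)}\sum_{s<t}c_h(s)\,d_h(s).
\]
The balance records, with interest, how long $A_h$ has been ahead. The aim is to keep it bounded without ever letting it become negative.

\begin{lem}\label{lem:balance}
Under the assumptions of Theorem \ref{thm:linear}, there is a partition whose leads are bounded and whose balances are bounded and non-negative.
\end{lem}

\begin{proof}
I assign the dates in consecutive cycles. At the first date $T$ of each cycle, all sets will have received equally many dates, and
\begin{equation}\label{eq:inv}
b_h(T)\ge0\ \text{ for all }h,\qquad\sum_{h<n}b_h(T)\le48n.
\end{equation}
This holds at $T=0$. Given \eqref{eq:inv}, put $z_h=\lfloor b_h(T)/4\rfloor$. The cycle has three phases.
\begin{enumerate}
\item \emph{Forward pass.} Give four consecutive dates to $A_1$, then four to $A_2$, and so on up to $A_n$.
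\item \emph{Backward pass.} Give four consecutive dates to $A_n$, then four to $A_{n-1}$, and so on down to $A_1$. Between the turns of $A_{h+1}$ and $A_h$, insert $z_h$ \emph{filler} dates.
\item \emph{Completion.} Append fewer than $n$ filler dates, so that the number of filler dates in the cycle is a multiple of $n$.
\end{enumerate}
The filler dates, in chronological order, go to $A_1,A_2,\dots,A_n,A_1,A_2,\dots$

All sets receive equally many dates in the cycle. Since $\sum_hz_h\le12n$, the last two phases take at most $17n$ dates. The next cycle therefore begins at a date $T'\le T+21n$.

During the cycle, $c_h$ is the sum of three terms, coming from the forward turns, the backward turns and the filler dates.
\begin{itemize}
\item The forward term takes the values $1,2,3,4,3,2,1$ and is otherwise zero. It sums to $16$ and vanishes outside the first phase.
\item The backward term takes the values $-1,-2,-3,-4$, stays at $-4$ for $z_h$ more dates, and then takes the values $-3,-2,-1$. It sums to $-(16+4z_h)$ and vanishes in the first phase.
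\item The filler term is $0$ or $1$ and vanishes in the first phase. At each date it equals $1$ for at most one $h$. Hence its sums $g_h$ over the cycle satisfy $\sum_hg_h\le17n$.
\end{itemize}

Fix $h$ and put $\omega(t)=d_h(t)/d_h(T)$. On $[T,T']$ this function is non-increasing, and
\[
1\ge\omega(t)\ge\Big(1-\frac1{84n}\Big)^{21n}\ge\frac34 .
\]
By the definition of the balance,
\begin{equation}\label{eq:bal}
\omega(t)\,b_h(t)=b_h(T)+\sum_{T\le s<t}\omega(s)\,c_h(s).
\end{equation}

For $t\le T+4n$, every term on the right is non-negative. For later $t\le T'$, let $\omega^*=\omega(T+4n)$. The forward term carries weights of at least $\omega^*$, and the backward term carries weights of at most $\omega^*$. Thus
\[
\omega(t)\,b_h(t)\ge b_h(T)+16\omega^*-(16+4z_h)\omega^*\ge b_h(T)-4z_h\ge0 .
\]

At $t=T'$, equation \eqref{eq:bal} gives
\[
\omega(T')\,b_h(T')\le b_h(T)+16+g_h-\omega(T')(16+4z_h).
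\]
Using $\omega(T')\ge3/4$ and $4z_h\ge b_h(T)-4$, I obtain
\[
b_h(T')\le\frac43\big(b_h(T)+16+g_h\big)-\big(b_h(T)+12\big)=\frac{b_h(T)+28+4g_h}{3}.
\]
The sum over $h$ is at most $(48n+28n+68n)/3=48n$, so \eqref{eq:inv} holds at $T'$.

Finally, $|c_h|\le5$ at all dates, and \eqref{eq:bal} bounds every balance by $\frac43(48n+16+17n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Take the partition of Lemma \ref{lem:balance}, and let $i,h<n$. Write $v_i(A)=\sum_{t\in A}v_i(t)$. Note that $b_h(0)=0$ and $c_h(t)=\delta_h(t)b_h(t+1)-b_h(t)$. Summing by parts twice,
\[
v_i(A_h)-v_i(A_{h+1})=\sum_{t\ge0}c_h(t)\,d_i(t)=\sum_{t\ge0}b_h(t+1)\,d_i(t)\,\big(\delta_h(t)-\delta_i(t)\big).
\]
The boundary terms vanish because $c_h$ and $b_h$ are bounded, while $v_i(t)$ and $d_i(t)$ tend to zero.

The balances are non-negative, so the last sum is non-positive for $h\le i$ and non-negative for $h\ge i$. Hence
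\[
v_i(A_1)\le\dots\le v_i(A_i)=v_i(A_{i+1})\ge\dots\ge v_i(A_n).
\]
Let agent $n$ take a favourite set $A_j$. Give $A_i$ to each agent $i<j$, and $A_{i+1}$ to each agent $i$ with $j\le i<n$. Nobody envies. With exponential discounting, the ordering assumption holds after relabelling the agents.
\end{proof}

Theorem \ref{thm:linear} concerns envy only. For a welfare guarantee in this problem I rely on Theorem \ref{thm:main} and its larger threshold.

\subsection{Repeated house allocation: exact efficiency}

In Example 4 the discount rates are very close to each other. The picture changes if distinct rates are held fixed and the periods become short. The next theorem applies, in particular, when $n$ houses are assigned at each date to agents with strict preferences.

\begin{thm}\label{thm:exact}
Consider a repeated problem with $X_0$ finite. Suppose that each allocation in $X_0$ consists of $n$ different bundles, and that each $\phi_i=u_{i,0}$ is one-to-one. Let $\delta_i=e^{-r_i\Delta}$, where $r_1,\dots,r_n>0$ are pairwise distinct. Then there is $\Delta_0>0$, depending on the stage problem and the rates, such that an envy-free, Pareto efficient schedule exists for every $\Delta\in(0,\Delta_0)$.
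\end{thm}

\begin{proof}
For $\lambda\in\R^n$ and real $s\ge0$, let $x^\lambda(s)$ maximize $\sum_ie^{\lambda_i-r_is}\phi_i(x_i)$ over $X_0$. For two different allocations, the difference of the objectives is a non-trivial combination of distinct exponentials in $s$, so it has finitely many zeros. Hence $x^\lambda$ is a step function, and the maximizer is unique except at finitely many $s$. By dominated convergence,
\[
E_{ij}(\lambda)=\int_0^\infty e^{-r_is}\big(\phi_i(x_j^\lambda(s))-\phi_i(x_i^\lambda(s))\big)\,ds\qquad(i\ne j)
\]
is continuous in $\lambda$. I need two facts about these functions.

First, the directed graph with arcs $\{(i,j):E_{ij}(\lambda)\ge0\}$ has no cycle. Passing the bundles around a cycle produces a different feasible allocation, which lowers the objective at almost every $s$. So $\sum e^{\lambda_i}E_{ij}(\lambda)<0$ along every cycle.

Second, there is $K>0$ such that $\lambda_i-\lambda_j\ge K$ implies $E_{ij}(\lambda)<0$. Let $\gamma>0$ and $\Gamma$ be the smallest and the largest absolute utility difference between distinct bundles, over all agents. Choose $s_0$ with $\gamma(1-e^{-r_is_0})>\Gamma e^{-r_is_0}$ for all $i$. Swapping the bundles of $i$ and $j$ cannot raise the objective, so
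\[
\phi_i(x_j^\lambda(s))-\phi_i(x_i^\lambda(s))\le\Gamma e^{-K+(r_i-r_j)s}.
\]
For large $K$, the right side is below $\gamma$ on $[0,s_0]$. The left side is then at most $-\gamma$ there, and the choice of $s_0$ gives $E_{ij}(\lambda)<0$.

Now let $\lambda$ lie in the simplex $\Lambda=\{\lambda\ge0:\sum_i\lambda_i=n^2K\}$. Arrange $0,\lambda_1,\dots,\lambda_n$ in increasing order. Some consecutive gap is at least $K$; let $H$ be the set of agents above it. By the first fact, some $i\in H$ has no arc to $H$. By the second, she has no arc to its complement. Thus the continuous function
\[
\lambda\mapsto\max_i\,\min\Big\{\lambda_i,\ \min_{j\ne i}\big(-E_{ij}(\lambda)\big)\Big\}
\]
is positive on $\Lambda$, and so is bounded below by some $\varepsilon>0$.

Consider the closed sets $C_i=\{\lambda\in\Lambda:E_{ij}(\lambda)\le-\varepsilon\text{ for all }j\ne i\}$. Every $\lambda\in\Lambda$ lies in $C_i$ for some $i$ with $\lambda_i>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma, these sets have a common point $\lambda$.

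The schedule $x^t=x^\lambda(t\Delta)$ maximizes $\sum_ie^{\lambda_i}u_i(x_i)$, so it is Pareto efficient. As $\Delta\to0$, the Riemann sums $\Delta\big(u_i(x_j)-u_i(x_i)\big)$ converge to $E_{ij}(\lambda)<0$. The schedule is therefore envy-free for all small $\Delta$.
\end{proof}

\subsection{Airline schedules with constraints that link the dates}

In the airline problem of \cite{V}, today's flights determine where the aircraft are tomorrow. The feasible set is then not a product. The purification theorem still applies if the fleets can be brought home in bounded time.

Let $Z$ be a finite set of states of a single agent, such as the positions of her fleet. Let $Y_0$ be a finite set of daily plans, each with an initial and a final state in $Z$. Capacities are described by a permutation-invariant set $X_0\subset Y_0^n$. All agents start in the same home state. A schedule is \emph{feasible} if $x^t\in X_0$ for all $t$ and each agent's plan starts in her current state. Agent $i$ values a stream $y$ at $(1-\delta_i)\sum_t\delta_i^t\phi_i(y^t)$, where $\phi_i:Y_0\to[0,1]$.

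Call the problem \textbf{$D$-resettable}, for an integer $D\ge1$, if a feasible schedule exists and the following holds. Every profile of states that occurs in a feasible schedule can be reached from the home profile in exactly $D$ dates, and can be led back to it in exactly $D$ dates.

\begin{cor}
Let $\eta\in(0,1]$. In a $D$-resettable problem, suppose that
\[
0<1-\delta_i\le\frac{\eta^2}{2\cdot10^5\,D\,n^5}\qquad\text{for all }i.
\]
Then there is a feasible envy-free schedule such that no lottery over feasible schedules raises every agent's utility by more than $\eta$.
\end{cor}

\begin{proof}
Group the dates into blocks of length $L=\lceil8D/\eta\rceil\le9D/\eta$. The feasible joint plans for one block that begin and end at the home profile form a non-empty, finite, permutation-invariant set. Their concatenations form a repeated problem with discount factors $\delta_i^L$ and ranges $W_i\le1$.

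Since $1-\delta_i^L\le L(1-\delta_i)\le\eta/(20000n^5)$, every agent is $(8000n^5/\eta)$-patient in this problem. By Corollary \ref{cor:eff}, it has an envy-free, weakly $(\eta/2)$-efficient schedule $x$.

Any feasible schedule can be turned into such a concatenation by replacing the first $D$ and the last $D$ dates of each block. As $\delta_i^L\ge1/2$, these dates carry at most a fraction $4D/L\le\eta/2$ of any agent's discount weight. A lottery that improved on $x$ by more than $\eta$ for everyone would thus yield a lottery over concatenations that improves on $x$ by more than $\eta/2$ for everyone. This contradicts the choice of $x$.
\end{proof}

\section{Conclusion}

When utilities are additive over an infinite sequence of permutation-invariant problems, patient agents do not need a lottery to avoid envy. Patience polynomial in the number of agents gives an exactly envy-free schedule with nearly the welfare of any envy-free lottery. The threshold does not depend on the number of goods or on the constraints within a date. For time slots with exponential discounting, the threshold for envy-freeness is linear.

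I leave two questions open. The first is whether linear patience suffices for envy-freeness in the general model of Section 3. The second is whether the constant $84$ for exponential discounting can be lowered to $1$.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:round}]
First let $T$ be finite, and let $q_{t,z}$ be the probability that $Z_t=z$. I change these probabilities in steps. Call $(t,z)$ \emph{floating} if $0<q_{t,z}<1$. Call a coordinate $c$ \emph{large} if the sum of $|z(c)|$ over the floating pairs exceeds $2b$.

Suppose that there are $F>0$ floating pairs. Their $\ell_1$-norms total at most $bF$, so fewer than $F/2$ coordinates are large. An index $t$ that occurs in a floating pair occurs in at least two, so there are at most $F/2$ such indices.

Require that $\sum_zq_{t,z}$ stay fixed for each of these indices, and that $\sum_{t,z}q_{t,z}z(c)$ stay fixed for each large $c$. These are fewer than $F$ linear conditions on the $F$ floating probabilities. Move in a non-zero direction that respects them, until some floating probability reaches $0$ or $1$. After finitely many such steps nothing floats, and a value $z_t$ has been selected for every $t$.

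The sum at coordinate $c$ does not change while $c$ is large. Once $c$ is not large, only the pairs floating at that moment can still move, each by at most $1$. The total change at $c$ is therefore at most $2b$.

If $T$ is infinite, apply the finite case to an increasing sequence of finite sets with union $T$. Each $Z_t$ has finitely many values, so along a diagonal subsequence every selection is eventually constant. The summability assumption lets the bound pass to the limit in each coordinate.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
First suppose that all $\mu_l$ are positive. Put
\[
B_{lj}=\frac{M_{lj}-\max_hM_{lh}}{\mu_l}\le0 .
\]
The permutation that settles the original matrix has total $B$-weight at least $-2e/\mu_i$. Take a permutation of maximum total weight, and relabel the columns so that it is the identity. Then $\sum_lB_{ll}\ge-2e/\mu_i$.

Give the arc $(l,j)$ the weight $B_{lj}-B_{ll}$. By maximality, no cycle has positive weight. So the largest weight $\tau_l$ of a walk starting at $l$, the empty walk included, is attained by a simple path. All entries of $B$ are non-positive, and hence
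\[
0\le\tau_l\le-\sum_hB_{hh}\le\frac{2e}{\mu_i}.
\]
Moreover $\tau_l\ge B_{lj}-B_{ll}+\tau_j$ for all $l,j$. This says that $(M_{lj}+\mu_l\tau_j)$ is settled.

If $\mu\ge0$ has zero entries, replace them by $\varepsilon>0$ and let $\varepsilon\to0$. The vectors $\tau$ stay in $[0,2e/\mu_i]^n$ and the settled matrices form a closed set, so any limit point works.

For general $\mu$, apply the previous case to $(|\mu_l|)_l$. This gives $\tau\ge0$ and a permutation $\pi$. Reverse the sign of $\tau_{\pi(l)}$ whenever $\mu_l<0$, and call the result $\tau'$. Then $\mu_l\tau'_{\pi(l)}=|\mu_l|\tau_{\pi(l)}$ and $\mu_l\tau'_j\le|\mu_l|\tau_j$ for all $l,j$. So $\pi$ also settles $(M_{lj}+\mu_l\tau'_j)$.
\end{proof}

\end{document}
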